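# A SHORT PROOF OF THE SECOND-ORDER CHAIN RULES FOR NORMAL CONE MAPPINGS IN CONIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the normal cone mapping to a constraint set $\Gamma=g^{-1}(\Theta)$ in finite dimensions, where $g$ is of class $\mathcal C^2$, the set $\Theta$ is $\mathcal C^2$-reducible, and the reference point is nondegenerate. We show that, once free variables are added to both sets, $g$ extends to a local diffeomorphism that carries one set onto the other. The chain rules for the graphical derivative, the regular coderivative, and the limiting coderivative then follow together from one change of coordinates. This gives a short proof of the main calculus theorems of Mordukhovich, Outrata, and Ramírez, and of their nonconvex versions due to Gfrerer and Outrata. The formulas are known; the contribution is the proof, whose only nontrivial tool is the classical inverse function theorem.

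**Key words.** variational analysis, conic programming, normal cone mapping, graphical derivative, coderivative, nondegeneracy, change of coordinates

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1. Introduction

Stationary points of a perturbed *conic program* with the constraint $g(y)\in\Theta$ solve a *generalized equation* of the form

$$0\in f(x,y)+\widehat N_\Gamma(y),\qquad \Gamma:=g^{-1}(\Theta). \tag{1.1}$$

Here $x\in\mathbb R^n$ is a parameter, $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is of class $\mathcal C^1$, $g\colon\mathbb R^m\to\mathbb R^l$ is of class $\mathcal C^2$, and $\widehat N_\Gamma$ is the regular normal cone mapping. To study how the solutions depend on $x$, one needs to differentiate $\widehat N_\Gamma$.

Fix $\bar y\in\Gamma$ and put $\bar z:=g(\bar y)$. Mordukhovich, Outrata, and Ramírez [9] take $\Theta$ to be a closed convex cone and work under two conditions from [1].

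**(A1)** (*reducibility*) There are a neighborhood $V$ of $\bar z$, a $\mathcal C^2$ mapping $h\colon V\to\mathbb R^k$, and a closed convex set $\Xi\subset\mathbb R^k$ such that $\Theta\cap V=h^{-1}(\Xi)$, $h(\bar z)=0$, $\nabla h(\bar z)$ is surjective, and the tangent cone $T_\Xi(0)$ is pointed.

**(A2)** (*nondegeneracy*) $\nabla g(\bar y)\mathbb R^m+\operatorname{lin}T_\Theta(\bar z)=\mathbb R^l$, where $\operatorname{lin}$ denotes the largest subspace contained in a cone.

We need only the following consequence of these conditions, which makes sense for an arbitrary set $\Theta$.

**(R)** There are a neighborhood $V$ of $\bar z$, a $\mathcal C^2$ mapping $h\colon V\to\mathbb R^k$, and a set $\Xi\subset\mathbb R^k$ such that $\Theta\cap V=h^{-1}(\Xi)$ and $\nabla(h\circ g)(\bar y)$ is surjective.

To see that (A1) and (A2) imply (R), note that $\nabla h(\bar z)$ maps $T_\Theta(\bar z)$ into the pointed cone $T_\Xi(0)$, and so it vanishes on $\operatorname{lin}T_\Theta(\bar z)$. Applying $\nabla h(\bar z)$ to (A2) gives $\nabla h(\bar z)\nabla g(\bar y)\mathbb R^m=\mathbb R^k$.

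Our goal is to prove, under (R), the *second-order chain rule*

$$\Delta\widehat N_\Gamma(\bar y,\bar w)(v)=\nabla^2\langle\bar\lambda,g\rangle(\bar y)v+\nabla g(\bar y)^*\,\Delta\widehat N_\Theta(\bar z,\bar\lambda)\big(\nabla g(\bar y)v\big). \tag{1.2}$$

In this formula $\bar\lambda$ is the Lagrange multiplier of $\bar w\in\widehat N_\Gamma(\bar y)$, and $\Delta$ is the graphical derivative $D$, the regular coderivative $\widehat D^*$, or the limiting coderivative $D^*$.

The two main calculus theorems of [9] are instances of (1.2). The first, [9, Theorem 3.3], treats $\Delta=D$ when $\Gamma$ is convex and the projection onto the polar of $\Theta$ is directionally differentiable. Its proof passes through uniform second-order growth, strong regularity of a KKT system, and Kummer's inverse theorem for Lipschitzian mappings. The second, [9, Theorem 4.1], treats $\Delta=\widehat D^*$ by a separate argument. The case $\Delta=D^*$ is due to Outrata and Ramírez [12, Theorem 7]. In [10] the convexity of $\Gamma$ was traded for a further condition on the projection onto $\Theta$.

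The closest earlier work, and the simplest proof known to us, is that of Gfrerer and Outrata [4, Theorems 2–4]. They establish all three cases under (R), with $\Theta$ and $\Xi$ closed, as follows.

- For $D$, they prove two opposite inclusions by sequences. One requires convergent difference quotients of the multipliers of the reduced constraint $h(g(y))\in\Xi$. The other requires correcting a sequence so that it satisfies this constraint.
- For $\widehat D^*$, they settle the case of a surjective Jacobian, apply it to both $h\circ g$ and $h$, and cancel the terms containing $\nabla^2h$.
- For $D^*$, they pass to the limit in the formula for $\widehat D^*$.

Later papers such as [3, 5, 7] compute the graphical derivative under other, generally weaker, qualification conditions and use more extensive machinery.

Our proof replaces all of these steps with one observation: *under (R), the mapping $g$ extends to a local diffeomorphism that carries $\Gamma\times\mathbb R^{l-k}$ onto $\Theta\times\mathbb R^{m-k}$.* For a diffeomorphism, (1.2) comes from the classical chain rule, and free variables do not affect normal cones. The reduction $h$ is used only to build the diffeomorphism. We never compute $\nabla^2h$ or introduce a multiplier for the reduced constraint, and we obtain equalities directly for all three choices of $\Delta$.

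Several ingredients are borrowed. The transformation of normals in Lemma 3.2 is the *cotangent lift* of symplectic geometry [2], and that lemma is a special case of the known full-rank chain rules [4, 8, 11]. Completing a full-rank mapping to a diffeomorphism is a familiar step in proving such rules; cf. [11]. Adding parameters to turn a mapping into a submersion is standard in transversality theory [6]. What we have not found in the literature on (1.2) is the addition of these parameters *along the level sets of $h$*, which leaves the constraint unchanged.

Section 2 recalls the definitions and two elementary rules. Section 3 constructs the diffeomorphism and treats changes of coordinates. Section 4 proves (1.2) and deduces the theorems of [9] in their original form. Section 5 passes to the solution map of (1.1), and Section 6 concludes. We write $A^*$ for the transpose of a matrix, $K^*$ for the polar of a cone, and $P_K$ for the Euclidean projection onto a closed convex set $K$.

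## 2. Preliminaries from Variational Analysis

Our terminology follows [8, 13]. For $\bar a\in\Omega\subset\mathbb R^d$, the *tangent cone*, the *regular normal cone*, and the *limiting normal cone* are

$$T_\Omega(\bar a):=\operatorname*{Lim\,sup}_{t\downarrow0}\frac{\Omega-\bar a}{t},\qquad \widehat N_\Omega(\bar a):=T_\Omega(\bar a)^*,\qquad N_\Omega(\bar a):=\operatorname*{Lim\,sup}_{a\to\bar a,\ a\in\Omega}\widehat N_\Omega(a),$$

where Lim sup is the Painlevé–Kuratowski outer limit. All three cones are empty at points outside $\Omega$. For convex $\Omega$, both normal cones are the normal cone of convex analysis. For a set-valued mapping $Q$ and $(\bar a,\bar b)\in\operatorname{gph}Q$, put

$$\begin{aligned}
DQ(\bar a,\bar b)(u)&:=\{p\mid (u,p)\in T_{\operatorname{gph}Q}(\bar a,\bar b)\},\\
\widehat D^*Q(\bar a,\bar b)(u)&:=\{p\mid (p,-u)\in \widehat N_{\operatorname{gph}Q}(\bar a,\bar b)\},\\
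D^*Q(\bar a,\bar b)(u)&:=\{p\mid (p,-u)\in N_{\operatorname{gph}Q}(\bar a,\bar b)\}.
\end{aligned}$$

From now on, $\Delta$ stands for any one of $D$, $\widehat D^*$, $D^*$, and $\mathcal N$ stands for either $\widehat N$ or $N$.

We use two standard rules; cf. [13, Exercise 6.7 and Proposition 6.41]. Neither requires closedness.

*Change of coordinates.* Let $\Phi$ be a $\mathcal C^1$ diffeomorphism near $\bar a\in\Omega$ that maps $\Omega$ *locally onto* $\Omega'$, meaning that $a\in\Omega\Leftrightarrow\Phi(a)\in\Omega'$ for $a$ near $\bar a$. Then

$$T_{\Omega'}(\Phi(\bar a))=\nabla\Phi(\bar a)\,T_\Omega(\bar a),\qquad \mathcal N_\Omega(\bar a)=\nabla\Phi(\bar a)^*\,\mathcal N_{\Omega'}(\Phi(\bar a)). \tag{2.1}$$

Indeed, the first equality follows from the first-order expansions of $\Phi$ and $\Phi^{-1}$. Taking polars gives the second for $\widehat N$, also at all nearby points of $\Omega$. Continuity of $\nabla\Phi$ and of its inverse then gives it for $N$.

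*Product with a subspace.* If $E$ is a linear subspace and $e\in E$, the definitions give

$$T_{\Omega\times E}(\bar a,e)=T_\Omega(\bar a)\times E,\qquad \mathcal N_{\Omega\times E}(\bar a,e)=\mathcal N_\Omega(\bar a)\times E^\perp. \tag{2.2}$$

## 3. Changes of Coordinates for Normal Cone Mappings

The first lemma contains the idea of the paper. It is the only place where the reduction $h$ enters the proof of (1.2).

**LEMMA 3.1 (extension of the constraint mapping to a diffeomorphism).** *Under (R), there is a $\mathcal C^2$ diffeomorphism $F=(F_1,F_2)$ from a neighborhood of $(\bar y,0)\in\mathbb R^m\times\mathbb R^{l-k}$ onto a neighborhood of $(\bar z,0)\in\mathbb R^l\times\mathbb R^{m-k}$ such that $F(\bar y,0)=(\bar z,0)$ and, on its domain,*

$$F_1(y,0)=g(y),\qquad F_1(y,s)\in\Theta\iff y\in\Gamma. \tag{3.1}$$

*Proof.* By (R), both $\nabla(h\circ g)(\bar y)$ and $\nabla h(\bar z)$ are surjective. The inverse function theorem therefore allows us to choose linear mappings $A\colon\mathbb R^l\to\mathbb R^{l-k}$ and $B\colon\mathbb R^m\to\mathbb R^{m-k}$ for which

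$$\chi(z):=\big(h(z),Az\big)\quad\text{and}\quad\kappa(y):=\big(h(g(y)),B(y-\bar y)\big)$$

are $\mathcal C^2$ diffeomorphisms near $\bar z$ and $\bar y$, respectively. For $(y,s)$ near $(\bar y,0)$ and $(z,t)$ near $(\bar z,0)$, consider the system

$$h(z)=h(g(y)),\qquad s=A(z-g(y)),\qquad t=B(y-\bar y). \tag{3.2}$$

It can be solved uniquely for either pair of variables:

$$\begin{aligned}
z&=\chi^{-1}\big(\chi(g(y))+(0,s)\big), &\qquad t&=B(y-\bar y);\\
y&=\kappa^{-1}(h(z),t), &\qquad s&=A(z-g(y)).
\end{aligned}$$

Hence $F(y,s):=(z,t)$ is a local $\mathcal C^2$ diffeomorphism with $F(\bar y,0)=(\bar z,0)$. If $s=0$, then $z=g(y)$. Finally, $h(z)=h(g(y))$ and $\Theta\cap V=h^{-1}(\Xi)$ show that $z\in\Theta$ exactly when $g(y)\in\Theta$. ∎

The second lemma is the chain rule (1.2) for a diffeomorphism.

**LEMMA 3.2 (normal cone mappings under diffeomorphisms).** *Let $F$ be a $\mathcal C^2$ diffeomorphism near $\bar a\in X\subset\mathbb R^d$ that maps $X$ locally onto $Y$. Take $\bar\eta\in\widehat N_Y(F(\bar a))$, and put $J:=\nabla F(\bar a)$ and $H:=\nabla^2\langle\bar\eta,F\rangle(\bar a)$. Then*

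$$\Delta\widehat N_X(\bar a,J^*\bar\eta)(u)=Hu+J^*\,\Delta\widehat N_Y(F(\bar a),\bar\eta)(Ju)\quad\text{for all }u\in\mathbb R^d. \tag{3.3}$$

*Proof.* By (2.1), we have $\widehat N_X(a)=\nabla F(a)^*\widehat N_Y(F(a))$ for $a$ near $\bar a$. Thus the $\mathcal C^1$ diffeomorphism

$$\big(F(a),\eta\big)\longmapsto\big(a,\nabla F(a)^*\eta\big)$$

maps $\operatorname{gph}\widehat N_Y$ locally onto $\operatorname{gph}\widehat N_X$. Its derivative $L$ at $(F(\bar a),\bar\eta)$ is given by

$$L(Ju,q)=(u,\,Hu+J^*q).$$

The tangent formula in (2.1) now gives (3.3) for $\Delta=D$. Since $H$ is symmetric, transposing $L$ yields

$$L^*(Hu+J^*q,\,-u)=(q,\,-Ju).$$

As $L^*$ and $J^*$ are invertible, the normal formula in (2.1) gives (3.3) for both coderivatives. ∎

## 4. Derivatives and Coderivatives of Normal Cone Mappings

The main result is obtained by applying Lemma 3.2 to the mapping from Lemma 3.1 and reading off the first component.

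**THEOREM 4.1 (second-order chain rules).** *Assume (R), and let $\bar w\in\widehat N_\Gamma(\bar y)$. Then there is a unique $\bar\lambda$ with*

$$\bar\lambda\in\widehat N_\Theta(\bar z),\qquad\nabla g(\bar y)^*\bar\lambda=\bar w, \tag{4.1}$$

*and (1.2) holds for every $v\in\mathbb R^m$ and every $\Delta\in\{D,\widehat D^*,D^*\}$.*

*Proof.* Take $F$ from Lemma 3.1, and put $\bar a:=(\bar y,0)$ and $J:=\nabla F(\bar a)$. By (3.1), $F$ maps $X:=\Gamma\times\mathbb R^{l-k}$ locally onto $Y:=\Theta\times\mathbb R^{m-k}$, and the upper left block of $J$ is $\nabla g(\bar y)$. By (2.2),

$$\widehat N_X(y,s)=\widehat N_\Gamma(y)\times\{0\},\qquad\widehat N_Y(z,t)=\widehat N_\Theta(z)\times\{0\}. \tag{4.2}$$

So (2.1) says that $J^*$ maps $\widehat N_\Theta(\bar z)\times\{0\}$ bijectively onto $\widehat N_\Gamma(\bar y)\times\{0\}$. The first component of $J^*(\lambda,0)$ is $\nabla g(\bar y)^*\lambda$. Therefore (4.1) has a unique solution $\bar\lambda$, and $\bar\eta:=(\bar\lambda,0)$ satisfies $J^*\bar\eta=(\bar w,0)$.

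By (4.2), up to the order of coordinates, $\operatorname{gph}\widehat N_X$ is the product of $\operatorname{gph}\widehat N_\Gamma$ with the subspace $\mathbb R^{l-k}\times\{0\}$, and similarly for $Y$. Hence (2.2) gives, for all arguments,

$$\begin{aligned}
\Delta\widehat N_X\big(\bar a,(\bar w,0)\big)(v,\sigma)&=\Delta\widehat N_\Gamma(\bar y,\bar w)(v)\times\{0\},\\
\Delta\widehat N_Y\big((\bar z,0),\bar\eta\big)(e,\tau)&=\Delta\widehat N_\Theta(\bar z,\bar\lambda)(e)\times\{0\}.
\end{aligned}$$

With $H:=\nabla^2\langle\bar\eta,F\rangle(\bar a)$ and $u:=(v,0)$, formula (3.3) thus reads

$$\Delta\widehat N_\Gamma(\bar y,\bar w)(v)\times\{0\}=H(v,0)+J^*\Big[\Delta\widehat N_\Theta(\bar z,\bar\lambda)\big(\nabla g(\bar y)v\big)\times\{0\}\Big].$$

Since $\langle\bar\eta,F(y,0)\rangle=\langle\bar\lambda,g(y)\rangle$, the upper left block of $H$ is $\nabla^2\langle\bar\lambda,g\rangle(\bar y)$. Taking first components gives (1.2). ∎

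We now return to the setting of [9]. The passage to projections in part (ii) below is the usual one; cf. [4, Section 3.1].

**COROLLARY 4.2 (chain rules for conic constraints).** *Let $\Theta$ be a closed convex cone, and assume (A1) and (A2). Take $\bar w\in\widehat N_\Gamma(\bar y)$, and let $\bar\lambda$ be the unique solution of (4.1). Then $\widehat N_\Gamma=N_\Gamma$ near $\bar y$, and the following assertions hold.*

**(i)** *For $\Delta\in\{D,\widehat D^*,D^*\}$ and all $v\in\mathbb R^m$,*

$$\Delta N_\Gamma(\bar y,\bar w)(v)=\sum_{i=1}^l\bar\lambda_i\nabla^2g_i(\bar y)v+\nabla g(\bar y)^*\Delta N_\Theta(\bar z,\bar\lambda)\big(\nabla g(\bar y)v\big).$$

**(ii)** *If $P_{\Theta^*}$ is directionally differentiable at $\bar z+\bar\lambda$, then $T_{\operatorname{gph}N_\Gamma}(\bar y,\bar w)=\operatorname{gph}DN_\Gamma(\bar y,\bar w)$ consists exactly of the pairs $(v,p)\in\mathbb R^m\times\mathbb R^m$ for which some $d\in\mathbb R^l$ satisfies*

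$$p=\sum_{i=1}^l\bar\lambda_i\nabla^2g_i(\bar y)v+\nabla g(\bar y)^*d,\qquad d=P'_{\Theta^*}\big(\bar z+\bar\lambda;\,\nabla g(\bar y)v+d\big).$$

*Proof.* Condition (R) holds, as shown in Section 1. Convexity gives $\widehat N_\Theta=N_\Theta$, and (2.1) and (2.2), applied to $F$, transfer this equality to $\Gamma$ near $\bar y$. Assertion (i) is then Theorem 4.1.

For (ii), recall that for a closed convex cone

$$\lambda\in N_\Theta(z)\iff z\in N_{\Theta^*}(\lambda)\iff\lambda=P_{\Theta^*}(z+\lambda). \tag{4.3}$$

Thus the linear isomorphism $(z,\lambda)\mapsto(z+\lambda,\lambda)$ maps $\operatorname{gph}N_\Theta$ onto $\operatorname{gph}P_{\Theta^*}$. Because $P_{\Theta^*}$ is Lipschitz continuous and directionally differentiable at $\bar z+\bar\lambda$, the tangent cone to its graph there is the graph of $P'_{\Theta^*}(\bar z+\bar\lambda;\cdot)$. Consequently,

$$d\in DN_\Theta(\bar z,\bar\lambda)(e)\iff d=P'_{\Theta^*}(\bar z+\bar\lambda;\,e+d). \tag{4.4}$$

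Substitute this into (i) with $\Delta=D$. ∎

To recover [9, Theorem 3.3], let $\Gamma$ be convex and $\bar y=P_\Gamma(\bar u)$, and apply (ii) to $\bar w:=\bar u-\bar y\in N_\Gamma(\bar y)$. By (4.3), the KKT multiplier used there is our $\bar\lambda$. Assertion (i) with $\Delta=\widehat D^*$ is [9, Theorem 4.1], and with $\Delta=D^*$ it is the chain rule of [12, Theorem 7].

The next example displays $F$ in a case where $\nabla g(\bar y)$ is not surjective and $\Gamma$ is not convex.

**EXAMPLE 4.3 (the diffeomorphism for a Lorentz cone constraint).** Let

$$\Theta=\{z\in\mathbb R^3\mid z_1\ge\|(z_2,z_3)\|\},\qquad g(y)=(1+y_2+y_1^2,\;y_1,\;1),\qquad\bar y=(0,0).$$

Condition (R) holds with $h(z)=\|(z_2,z_3)\|-z_1$ and $\Xi=\mathbb R_-$. Choosing $Az=(z_2,z_3)$ and $By=y_1$ in (3.2) gives $F_2(y,s)=y_1$ and

$$F_1(y,s)=g(y)+\Big(\|(y_1+s_1,1+s_2)\|-\|(y_1,1)\|,\;s_1,\;s_2\Big).$$

For $\bar w=(0,-1)$ the multiplier is $\bar\lambda=(-1,0,1)$. Near $(\bar z,\bar\lambda)$, the graph of $N_\Theta$ is the manifold $\{(z,\mu\nabla h(z))\mid h(z)=0,\ \mu>0\}$. Hence $DN_\Theta(\bar z,\bar\lambda)(e)$ equals $(0,e_2,0)+\mathbb R\bar\lambda$ if $e_1=e_3$ and is empty otherwise. By (1.2),

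$$DN_\Gamma(\bar y,\bar w)(v)=\{-v_1\}\times\mathbb R\quad\text{if }v_2=0,$$

and this set is empty if $v_2\ne0$. The same answer follows directly from the description of $\Gamma$ as the epigraph of $\sqrt{1+y_1^2}-1-y_1^2$, whose second derivative at $0$ is $-1$.

**REMARK 4.4 (strict graphical derivative).** The *paratingent cone* is the outer limit of $(\Omega-a)/t$ as $t\downarrow0$ and $a\to\bar a$ within $\Omega$. It obeys the tangent formulas in (2.1) and (2.2), since $\mathcal C^1$ mappings are strictly differentiable. The proofs above use nothing else about $T$ on the graphs. So under (R), formula (1.2) also holds for the strict graphical derivative generated by this cone.

## 5. Derivatives and Coderivatives of Solution Maps

Let $S(x)$ be the set of solutions $y$ to (1.1). The usual preimage argument, as in [9, Section 5], carries Theorem 4.1 over to $S$.

**COROLLARY 5.1 (generalized differentiation of the solution map).** *Let $(\bar x,\bar y)\in\operatorname{gph}S$, assume (R), and let $\bar\lambda$ solve (4.1) with $\bar w=-f(\bar x,\bar y)$. Put $M:=\nabla_yf(\bar x,\bar y)+\nabla^2\langle\bar\lambda,g\rangle(\bar y)$. Then for all $v\in\mathbb R^n$,*

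$$DS(\bar x,\bar y)(v)\subset\Big\{u\;\Big|\;0\in\nabla_xf(\bar x,\bar y)v+Mu+\nabla g(\bar y)^*D\widehat N_\Theta(\bar z,\bar\lambda)\big(\nabla g(\bar y)u\big)\Big\}.$$

*If $\nabla_xf(\bar x,\bar y)$ is surjective, then this inclusion is an equality, and for $\Delta\in\{\widehat D^*,D^*\}$ and all $v\in\mathbb R^m$ we have*

$$\Delta S(\bar x,\bar y)(v)=\Big\{\nabla_xf(\bar x,\bar y)^*w\;\Big|\;0\in v+M^*w+\nabla g(\bar y)^*\Delta\widehat N_\Theta(\bar z,\bar\lambda)\big(\nabla g(\bar y)w\big)\Big\}.$$

*Proof.* We have $\operatorname{gph}S=\varphi^{-1}(\operatorname{gph}\widehat N_\Gamma)$ for $\varphi(x,y):=(y,-f(x,y))$. Hence $\nabla\varphi(\bar x,\bar y)$ maps tangents to $\operatorname{gph}S$ to tangents to $\operatorname{gph}\widehat N_\Gamma$, and (1.2) gives the inclusion.

If $\nabla_xf(\bar x,\bar y)$ is surjective, then so is $\nabla\varphi(\bar x,\bar y)$. Complete $\varphi$ by a linear mapping to a local diffeomorphism, which maps $\operatorname{gph}S$ locally onto $\operatorname{gph}\widehat N_\Gamma\times\mathbb R^{n-m}$. Then (2.1) and (2.2) give

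$$\begin{aligned}
T_{\operatorname{gph}S}(\bar x,\bar y)&=\big\{\xi\mid\nabla\varphi(\bar x,\bar y)\xi\in T_{\operatorname{gph}\widehat N_\Gamma}(\bar y,\bar w)\big\},\\
\mathcal N_{\operatorname{gph}S}(\bar x,\bar y)&=\nabla\varphi(\bar x,\bar y)^*\mathcal N_{\operatorname{gph}\widehat N_\Gamma}(\bar y,\bar w).
\end{aligned}$$

Since $\nabla\varphi(\bar x,\bar y)^*(p,-w)=\big(\nabla_xf(\bar x,\bar y)^*w,\;p+\nabla_yf(\bar x,\bar y)^*w\big)$, the claimed equalities follow from (1.2). ∎

Together with (4.4), this recovers [9, Theorems 5.1, 5.3, and 5.4(i)].

## 6. Concluding Remarks

Under (R), the sets $\Gamma$ and $\Theta$ differ locally only by free variables and by a change of coordinates that extends $g$. This explains why the three chain rules have the same form, and why the curvature of the reduction $h$ appears in none of them. Corollaries 4.2 and 5.1 supply the formulas from which [9, Section 6] derives its results on isolated calmness, optimality conditions under equilibrium constraints, and tilt stability. The auxiliary results [9, Lemmas 3.1 and 3.2], on strong regularity and on the projection onto $\Gamma$, are neither used nor reproved here.

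The method depends on nondegeneracy in an essential way, since the existence of $F$ forces the Lagrange multiplier to be unique. It therefore does not replace the arguments of [3, 7], which allow nonunique multipliers.

## REFERENCES

[1] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] A. CANNAS DA SILVA, *Lectures on Symplectic Geometry*, Lecture Notes in Math. 1764, Springer, Berlin, 2001.

[3] H. GFRERER AND B. S. MORDUKHOVICH, *Second-order variational analysis of parametric constraint and variational systems*, SIAM J. Optim., 29 (2019), pp. 423–453.

[4] H. GFRERER AND J. V. OUTRATA, *On the Aubin property of a class of parameterized variational systems*, Math. Methods Oper. Res., 86 (2017), pp. 443–467. Statement numbers refer to arXiv:1704.00536.

[5] H. GFRERER AND J. V. OUTRATA, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, preprint, arXiv:2602.05684, 2026.

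[6] V. GUILLEMIN AND A. POLLACK, *Differential Topology*, Prentice-Hall, Englewood Cliffs, NJ, 1974.

[7] A. MOHAMMADI, B. S. MORDUKHOVICH AND M. E. SARABI, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

[8] B. S. MORDUKHOVICH, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[9] B. S. MORDUKHOVICH, J. V. OUTRATA AND H. RAMÍREZ C., *Second-order variational analysis in conic programming with applications to optimality and stability*, SIAM J. Optim., 25 (2015), pp. 76–101. Statement numbers refer to the preprint version.

[10] B. S. MORDUKHOVICH, J. V. OUTRATA AND H. RAMÍREZ C., *Graphical derivatives and stability analysis for parameterized equilibria with conic constraints*, Set-Valued Var. Anal., 23 (2015), pp. 687–704.

[11] B. S. MORDUKHOVICH AND R. T. ROCKAFELLAR, *Second-order subdifferential calculus with applications to tilt stability in optimization*, SIAM J. Optim., 22 (2012), pp. 953–986.

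[12] J. V. OUTRATA AND H. RAMÍREZ C., *On the Aubin property of critical points to perturbed second-order cone programs*, SIAM J. Optim., 21 (2011), pp. 798–823.

[13] R. T. ROCKAFELLAR AND R. J-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.
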